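# White Noise Approximation of Density Estimation below Smoothness 1/2: The Critical Number of Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For densities on $[0,1]$ that are bounded away from zero and have Hölder exponent $\beta<1/2$, the i.i.d. experiment is not asymptotically equivalent to Gaussian white noise. We determine how large a decision problem must be to reveal this failure when $o(n)$ additional observations are allowed. The white noise has the density as its drift, and its variance is estimated from a negligible preliminary sample. The two experiments can replace each other in all decision problems with $k_n$ actions and bounded loss if and only if
$$\log k_n=o\big(n^{2\beta}/(\log n)^{1+2\beta}\big).$$
The proof rests on a nonasymptotic comparison of Poisson and Gaussian experiments with uniformly small signals, which requires no smoothness.

## 1 Introduction

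Nussbaum [17] proved that density estimation is asymptotically equivalent to Gaussian white noise for Hölder exponents $\beta>1/2$. Constructive versions are due to Carter [5] and to Brown, Carter, Low and Zhang [3], and rates to Ray and Schmidt-Hieber [18]. Brown and Zhang [4] showed that the smoothness condition is needed. Korostelev and Nussbaum [10] nevertheless found that the exact minimax constant for the uniform norm carries over from white noise to densities at low smoothness as well. Following Le Cam [13], they asked for a theory of equivalence restricted to suitable classes of decision problems.

There is a classical scale of such restrictions: one bounds the number $k$ of actions (Torgersen [19]). The case $k=2$ is testing, and $k=\infty$ gives Le Cam's deficiency. In this paper we find the point on this scale at which the white noise approximation breaks down. As in Le Cam [12] and Low and Zhou [15], we allow a vanishing fraction of additional observations.

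Let $0<\beta<1/2$, $L>0$ and $0<b<1$. Put
$$\Sigma=\Big\{f:\ \int_0^1f=1,\quad f\ge b,\quad |f(x)-f(y)|\le L|x-y|^\beta\ \text{ on }[0,1]\Big\},$$
and let $B$ be a common upper bound of these densities. The experiment $\mathcal E_n$ consists of $n$ independent observations with density $f\in\Sigma$.

The experiment $\mathcal W_n$ is the compound experiment of [10, Proposition 2]. One first observes a preliminary sample of size $\lfloor n/\log n\rfloor$ and computes an estimator $\tilde f$ with values in $[b,B]$. We only require that $\|\tilde f-f\|_\infty\to0$ in probability, uniformly over $\Sigma$; a truncated histogram will do. One then observes
$$dY(x)=f(x)\,dx+\big(\tilde f(x)/n\big)^{1/2}dW(x),\qquad 0\le x\le1, \tag{1}$$
where $W$ is an independent Wiener process.

Consider a finitely supported prior $\pi$ and gain functions $u_1,\dots,u_k$ of the parameter $\theta$, with values in $[0,1]$. The Bayes gain in an experiment $\mathcal E$ is
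$$V(\mathcal E)=E\max_{a\le k}E[u_a(\theta)\mid \text{data}].$$
The deficiency for $k$ actions is
$$d_k(\mathcal E,\mathcal F)=\sup_{\pi,u}\,\big(V(\mathcal F)-V(\mathcal E)\big).$$
For dominated experiments the minimax theorem gives the following interpretation [19, Ch. 6]. We have $d_k(\mathcal E,\mathcal F)\le\varepsilon$ if and only if every randomized rule in $\mathcal F$ with $k$ possible values can be imitated in $\mathcal E$ within total variation distance $\varepsilon$, uniformly in the parameter. Put
$$\kappa_n=\frac{n^{2\beta}}{(\log n)^{1+2\beta}} .$$

**Theorem 1.** *Let $0<\beta<1/2$ and $k_n\ge2$.*

*(i) If $\log k_n=o(\kappa_n)$, then there are integers $n'=n+o(n)$ such that*
$$d_{k_n}(\mathcal E_{n'},\mathcal W_n)\to0\quad\text{and}\quad d_{k_n}(\mathcal W_{n'},\mathcal E_n)\to0 . \tag{2}$$

*(ii) If $\limsup_n\kappa_n^{-1}\log k_n>0$, then both relations in (2) fail for every sequence $n'=n+o(n)$. The second fails for every sequence $n'\asymp n$.*

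Thus any procedure whose output has $o(\kappa_n)$ bits can be moved from either model to the other, at the cost of $o(n)$ observations. Its risk function for every bounded loss is preserved asymptotically. This covers tests of arbitrary composite hypotheses and simultaneous tests of $o(\kappa_n)$ hypotheses. It also covers joint estimation of $o(\kappa_n/\log n)$ arbitrary bounded functionals, reported to any fixed polynomial precision.

Estimation in the uniform norm by Hölder estimators needs $n^{1/(2\beta+1)+o(1)}$ bits, so it is covered when $\beta>(\sqrt5-1)/4$. For smaller $\beta$ that problem has too many actions for Theorem 1. The linear drift in (1) cannot in general be replaced by the square root drift of [17]; see the Remark in Section 4.

Section 2 contains the main step, a comparison of Poisson and Gaussian experiments with signals bounded by $\delta$. We smooth the maximum over actions, as in Chatterjee [6] and Chernozhukov, Chetverikov and Kato [7]. A Taylor expansion would then require $\delta\log k\to0$, which reaches only about the square root of the critical order. To get the condition $\delta^2\log k\to0$, up to a logarithm, we recast the problem as one of generalization. A certain functional of the posterior must have nearly the same average over the observed points as over new points.

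We prove this with three ideas from learning theory. Posterior draws are differentially private [20]. Privacy implies generalization ([9], and the monitor argument of [2]). Linear predictors with a margin admit short greedy descriptions [21]. All the versions needed are proved below. Section 3 derives part (i) of Theorem 1, and Section 4 proves part (ii).

We shall use the following immediate properties of $d_k$. It increases with $k$ and satisfies the triangle inequality. It is at most the total variation error of any Markov kernel from $\mathcal E$ to $\mathcal F$. Finally,
$$d_k(\mathcal E\otimes\mathcal S,\mathcal F\otimes\mathcal S)\le d_k(\mathcal E,\mathcal F),$$
as one sees by conditioning on the outcome of $\mathcal S$.

## 2 Comparison of Poisson and Gaussian Experiments

Let $\mathcal X$ be a finite set with positive weights $\mu_x$, and let $g_x(\theta)$ be real functions of an arbitrary parameter, with $|g_x(\theta)|\le\delta$. For $t>0$ define two experiments with independent coordinates:
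$$\mathcal P_t[g]:\ \ \mathrm{Poisson}\big(t\mu_x(1+g_x(\theta))\big),\qquad \mathcal G_t[g]:\ \ \mathcal N\big(g_x(\theta),(t\mu_x)^{-1}\big),\qquad x\in\mathcal X .$$
Put $N=\max\{3,|\mathcal X|,\mu(\mathcal X),1/\delta\}$. In this section $C$ denotes absolute constants, and $c_0$ denotes sufficiently small absolute constants.

**Theorem 2.** *If $0<\varepsilon\le1$, $k\ge2$ and $\delta^2\log k\,\log N\le c_0\varepsilon^6$, then*
$$d_k(\mathcal P_{1+\varepsilon}[g],\mathcal G_1[g])\le\varepsilon,\qquad d_k(\mathcal G_{1+\varepsilon}[g],\mathcal P_1[g])\le\varepsilon .$$

Fix a finitely supported prior $\pi$ and gains $u_1,\dots,u_k$. For $\lambda\ge1$ put
$$F(M)=\lambda^{-1}\log\sum_a e^{\lambda M_a},\qquad\text{so that}\qquad 0\le F(M)-\max_aM_a\le\lambda^{-1}\log k . \tag{3}$$

We work with a marked version of the Poisson experiment. Let $0<\alpha\le1$, and let $\nu$ be the unit mass at $1$ plus $\alpha$ times Lebesgue measure on $[0,1]$. Given $\theta$, observe a Poisson process $Y$ of points $z=(x,v)$ with intensity
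$$(1+vg_x(\theta))\,\mu(dx)\,\nu(dv). \tag{4}$$
Write $E$ for expectation under the marginal law of $Y$, and $\pi_Y$ for the posterior. Put
$$M_a=\pi_Y(u_a),\qquad \bar g_x=\pi_Y(g_x),\qquad c_a(x)=\mathrm{Cov}_{\pi_Y}(u_a,g_x).$$
Adding the point $z$ multiplies the posterior by $(1+vg_x)/(1+v\bar g_x)$. It therefore changes $M$ into $M+vc(x)/(1+v\bar g_x)$. Mecke's formula [11, Theorem 4.1], applied for each $\theta$, gives
$$E\sum_{z\in Y}H(z,Y)=E\iint H(z,Y+z)\,(1+v\bar g_x)\,\mu(dx)\,\nu(dv). \tag{5}$$

Define
$$\psi_x(v)=(1+v\bar g_x)\,F\Big(M+\frac{v\,c(x)}{1+v\bar g_x}\Big),\qquad \Psi(v)=E\int\big[\psi_x(v)-\psi_x(0)-v\psi_x'(0)\big]\,\mu(dx).$$

**Lemma 1.** *Replace $(g,\mu)$ in (4) by $(rg,s\mu)$. At $r=s=1$,*
$$\partial_s\,EF(M)=\int\Psi\,d\nu,\qquad \partial_r\,EF(M)=\int v\Psi'(v)\,\nu(dv).$$

*Proof.* For a positive measure $\rho$ put $\tilde F(\rho)=\rho(1)F(\rho(u)/\rho(1))$. Let $E_0$ refer to the Poisson process with intensity $s\mu\otimes\nu$. Then $EF(M)=E_0\tilde F(\pi\ell)$, where
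$$\ell(\theta)=\prod_{z\in Y}(1+rvg_x(\theta))\,\exp\Big(-rs\iint vg_x(\theta)\,d\mu\,d\nu\Big).$$
At $r=s=1$ we have $\tilde F(\pi\ell(1+vg_x))=\pi(\ell)\psi_x(v)$, and $\pi(\ell)$ is the density of the marginal law of $Y$.

Differentiating the Poisson law in $s$ gives the integral of $\psi_x(v)-\psi_x(0)$. Differentiating the exponential gives that of $-v\psi_x'(0)$. In $r$, the product contributes the integral of $v\psi_x'(v)$, by Mecke's formula, and the exponential again contributes $-v\psi_x'(0)$. All terms grow at most exponentially in the number of points, which justifies the differentiation. □

The next lemma is the generalization bound. The function $U$ in it may depend on the data in any way.

**Lemma 2.** *Let $\delta\le\varepsilon\le1/10$ and $\delta^2\log N\le c_0\varepsilon^2\tau$. Put $\varphi(y)=(y^2-\tau^2)_+$. Let $\omega:[0,1]\to[0,1]$ be measurable, and put $\bar\omega=\int\omega\,d\nu$. Let $U$ be a random function of $\theta$, defined jointly with $Y$, with $|U|\le2$. Put $c(x)=\pi_Y(Ug_x)$, and let $c'(z)$, $z\in Y$, satisfy $|c'(z)-c(x)|\le\varepsilon\tau$. Then*
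$$\Big|E\Big[\sum_{z\in Y}\omega(v)\varphi(c'(z))-\bar\omega\int\varphi(c)\,d\mu\Big]\Big|\le C\varepsilon\,E\Big[\sum_{z\in Y}\omega(v)c'(z)^2+\bar\omega\int c^2d\mu\Big]+C\,\frac{\delta^2\log N}{\varepsilon^3}.$$

*Proof.* If $\tau>3\delta$, the left side vanishes. So assume $\tau\le3\delta$. Then $|c|,|c'|\le3\delta$ and $1\le\delta/(\varepsilon\tau)\le N$.

*Step 1: posterior draws.* Given $(Y,U)$, let $T=(\theta_1,\dots,\theta_m)$ be independent draws from $\pi_Y$, where
$$m=\big\lceil40(\delta/\varepsilon\tau)^2\log N\big\rceil .$$
Put $\langle A,A'\rangle=m^{-1}\sum_iA(\theta_i)A'(\theta_i)$. By Hoeffding's inequality the event
$$\max_x|\langle U,g_x\rangle-c(x)|\le\varepsilon\tau \tag{6}$$
has conditional probability at least $1-N^{-3}$.

The log-likelihood ratio between $\pi_{Y+z}^{\otimes m}$ and $\pi_Y^{\otimes m}$ is a sum of $m$ independent terms. They are bounded by $3\delta$ and have means $O(\delta^2)$ under either law. Our assumption gives $m\delta^2\log N\le Cc_0^2\varepsilon^2$. By Hoeffding's inequality again, the log-likelihood ratio exceeds $\varepsilon$ in absolute value with probability at most $N^{-3}$ under either law. Hence, for all $Y$, $z$ and $0\le H\le1$,
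$$\pi_{Y+z}^{\otimes m}(H)\le e^\varepsilon\pi_Y^{\otimes m}(H)+N^{-3},\qquad \pi_Y^{\otimes m}(H)\le e^\varepsilon\pi_{Y+z}^{\otimes m}(H)+N^{-3}. \tag{7}$$

*Step 2: sets determined by $T$.* Let $A_\sigma(T)\subset\mathcal X$ be a finite family of sets, with fixed weights $p_\sigma>0$ such that $\sum p_\sigma\le1$. Include the empty set, with weight $1/2$. Put $S(A)=\sum_{z\in Y}\omega(v)1_A(x)$ and
$$Z_\sigma=S(A_\sigma)-e^{3\varepsilon}\bar\omega\mu(A_\sigma),\qquad Z'_\sigma=e^{-4\varepsilon}\bar\omega\mu(A_\sigma)-S(A_\sigma).$$
We claim that there is a random variable $\Xi\ge0$ with $E\Xi\le C/\varepsilon$ such that
$$\max(Z_\sigma,Z'_\sigma)\le\Xi+\varepsilon^{-1}\log(1/p_\sigma)\quad\text{for all }\sigma. \tag{8}$$

Let $\rho_\sigma(Y,T)$ be the probability vector proportional to $p_\sigma e^{\varepsilon Z_\sigma}$. Relative entropy is nonnegative, so
$$\max_\sigma\big(Z_\sigma+\varepsilon^{-1}\log p_\sigma\big)\le\varepsilon^{-1}\log\sum_\sigma p_\sigma e^{\varepsilon Z_\sigma}\le\sum_\sigma\rho_\sigma Z_\sigma .$$
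For fixed $T$, adding a point to $Y$ changes each $\rho_\sigma$ by a factor in $[e^{-\varepsilon},e^\varepsilon]$. Thus (5) and (7) give
$$E\sum_\sigma\rho_\sigma S(A_\sigma)\le(1+\delta)\,\bar\omega\Big[e^{2\varepsilon}E\sum_\sigma\rho_\sigma\mu(A_\sigma)+N^{-3}\mu(\mathcal X)\Big].$$
It follows that $E\sum\rho_\sigma Z_\sigma\le1$. The maximum above is at least $-1/\varepsilon$, because of the empty set. Its positive part therefore has expectation at most $1+1/\varepsilon$.

The same argument applies to $Z'$, using the second inequality in (7) and $1-\delta\ge e^{-2\varepsilon}$. This proves (8).

*Step 3: a short description of $U$.* Use the seminorm associated with $\langle\cdot,\cdot\rangle$. Start with $U_0=0$ and put
$$e_j=\max_x|\langle U-U_j,g_x\rangle| .$$
Stop when $e_j\le\varepsilon\tau$. Otherwise take a maximizing $x$, and let $d_j$ be the largest multiple of $\varepsilon\tau$ not exceeding $e_j$. Put $U_{j+1}=U_j\pm d_jg_x/\delta^2$, with the sign of $\langle U-U_j,g_x\rangle$. Since $e_j/2\le d_j\le e_j$,
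$$\|U-U_{j+1}\|^2\le\|U-U_j\|^2-\frac{e_j^2}{2\delta^2}.$$
Summing over the steps performed gives
$$\sum_je_j^2\le8\delta^2. \tag{9}$$
In particular there are at most $8N^2$ steps. Also $e_j\le2\delta$, so each step is one of at most $4N^2$ possibilities.

Let $\sigma$ range over all sequences of $j\le8N^2$ possible steps, together with a positive multiple $t'\le3\delta$ of $\varepsilon\tau$. Such a sequence defines a function $U_j$ without reference to $Y$ or $U$. Put
$$A_\sigma(T)=\{x:|\langle U_j,g_x\rangle|>t'\}.$$
The weights in Step 2 can be chosen with $\log(1/p_\sigma)\le C(j+1)\log N$.

*Step 4: integration over levels.* For $t\in[\tau,3\delta]$ let $j(t)$ be the first index with $e_j\le\varepsilon t$. Choose a multiple $t'$ of $\varepsilon\tau$ in $[(1-4\varepsilon)t,(1-3\varepsilon)t]$.

On the event (6), $\langle U_{j(t)},g_x\rangle$ is within $3\varepsilon t$ of both $c$ and $c'$. The corresponding set $A_\sigma$ therefore contains the points where $|c|>t$ or $|c'|>t$. On $A_\sigma$, both $|c|$ and $|c'|$ exceed $(1-7\varepsilon)t$. With $R(t)=\Xi+C\varepsilon^{-1}(j(t)+1)\log N$, inequality (8) yields
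$$\sum_{z\in Y}\omega(v)1\{|c'|>t\}\le e^{3\varepsilon}\bar\omega\,\mu\{|c|>(1-7\varepsilon)t\}+R(t),$$
$$e^{-4\varepsilon}\bar\omega\,\mu\{|c|>t\}\le\sum_{z\in Y}\omega(v)1\{|c'|>(1-7\varepsilon)t\}+R(t).$$

Integrate these against $2t\,dt$ over $[\tau,3\delta]$. For the main terms use
$$\int_\tau^\infty2t\,1\{|y|>t\}\,dt=\varphi(y),\qquad \varphi\big(y/(1-7\varepsilon)\big)\le\varphi(y)+C\varepsilon y^2 .$$
For the remainder, (9) gives
$$\int_\tau^{3\delta}2t\,j(t)\,dt\le\varepsilon^{-2}\sum_je_j^2\le8\delta^2/\varepsilon^2 .$$
Hence $E\int2tR(t)\,dt\le C\varepsilon^{-3}\delta^2\log N$. The complement of (6) contributes at most $CN^{-3}\delta^2\mu(\mathcal X)\le C\delta^2$. □

We now show that $\Psi$ is nearly quadratic.

**Lemma 3.** *If $0<\varepsilon\le c_0$ and $\lambda\delta^2\log N\le c_0\alpha\varepsilon^4$, then*
$$\Big|\int\big(v\Psi'(v)-2\Psi(v)\big)\,\nu(dv)\Big|\le C\varepsilon\Big(1+\int\Psi\,d\nu\Big).$$

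*Proof.* Let $q(Y)$ be the probability vector proportional to $e^{\lambda M_a}$. For fixed $x$ write
$$q^v=q(Y+(x,v)),\qquad Q^v_{ab}=q^v_aq^v_b,\qquad c_{ab}=c_a(x)-c_b(x),$$
where $c_{ab}$ is computed from $Y$. Note that $q^0=q(Y)$. Direct differentiation gives
$$\psi_x''(v)=\frac{\lambda}{2(1+v\bar g_x)^3}\sum_{a,b}Q^v_{ab}\,c_{ab}^2\ \ge0 . \tag{10}$$
Put $\bar H=\Psi''(0)+\int_0^1\Psi''$. We claim that for every measurable $\omega:[0,1]\to[0,1]$,
$$\Big|\int_0^1\omega(v)\big(\Psi''(v)-\Psi''(0)\big)\,dv\Big|\le C\varepsilon(1+\bar H). \tag{11}$$
Since $\delta\le\varepsilon$, factors $1+v\bar g_x$ may be inserted or omitted at a cost of $C\varepsilon\bar H$. Take $\tau=\varepsilon/\lambda$ and split
$$c_{ab}^2=\min(c_{ab}^2,\tau^2)+\varphi(c_{ab}).$$

For the first part, differentiation of $q^v$ gives $\sum_a(\partial_v\sqrt{q^v_a})^2\le C\lambda\psi_x''(v)$. Therefore
$$\sum_{a,b}\Big(\sqrt{Q^v_{ab}}-\sqrt{Q^0_{ab}}\Big)^2\le C\lambda\int_0^1\psi_x'' .$$
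By the Cauchy–Schwarz inequality, (10), and $\min(c^2,\tau^2)\le\tau|c|$,
$$\lambda\Big|\sum_{a,b}(Q^v_{ab}-Q^0_{ab})\min(c_{ab}^2,\tau^2)\Big|\le C\lambda\tau\Big(\int_0^1\psi_x''\Big)^{1/2}\big(\psi_x''(v)+\psi_x''(0)\big)^{1/2}.$$
After integration over $x$, $v$ and $Y$, this is at most $C\varepsilon\bar H$.

For the second part, set $\omega(1)=0$, so that $\bar\omega=\alpha\int_0^1\omega$. Given $Y$, draw $a$ and $b$ independently from $q(Y)$, and put
$$U=u_a-u_b-\pi_Y(u_a-u_b).$$
The function $c$ of Lemma 2 is then $c_{ab}$. For $z\in Y$, let $c'(z)$ be $c_{ab}(x)$ computed from $Y-z$. Removing a point changes the posterior by a factor $1+O(\delta)$, so $|c'-c|\le C\delta^2\le\varepsilon\tau$. By (5),
$$E\sum_{z\in Y}\omega(v)\varphi(c'(z))=\alpha\int_0^1\omega(v)\,E\int(1+v\bar g_x)\sum_{a,b}Q^v_{ab}\,\varphi(c_{ab})\,d\mu\,dv .$$
The same identity holds with the square in place of $\varphi$. On the other hand,
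$$E\int\varphi(c)\,d\mu=E\int\sum_{a,b}Q^0_{ab}\,\varphi(c_{ab})\,d\mu .$$
Apply Lemma 2 and multiply by $\lambda/(2\alpha)$. The second part contributes at most
$$C\varepsilon\bar H+C\lambda\delta^2\log N/(\alpha\varepsilon^3).$$
This proves (11).

Recall that $\Psi(1)=\int_0^1(1-v)\Psi''(v)\,dv$. Taking $\omega=1$ and $\omega=1-v$ in (11), we obtain for small $\varepsilon$
$$\bar H\le C(1+\Psi(1))\le C\Big(1+\int\Psi\,d\nu\Big).$$
Finally,
$$\int(v\Psi'-2\Psi)\,d\nu=\int_0^1K(w)\Psi''(w)\,dw,\qquad K(w)=\int_{[w,1]}(2w-v)\,\nu(dv).$$
Here $|K|\le2$ and $\int_0^1K=0$. Apply (11) to the positive and negative parts of $K/2$. □

*Proof of Theorem 2.* It suffices to treat small $\varepsilon$ and to prove the conclusions with $C\varepsilon$ in place of $\varepsilon$. Take $\alpha=\varepsilon$ and $\lambda=\varepsilon^{-1}\log k$.

For $0<J\le1$ and $1/2\le s\le2$, let $A(J,s)$ be the value of $EF(M)$ in the experiment (4) with $(g,\mu)$ replaced by $(Jg,\,s\mu/J^2)$. In this experiment $\delta$ becomes $J\delta$, and $N$ becomes at most $2N/J^2$. Since $J\log(2N/J^2)\le C\log N$, Lemma 3 applies with $\varepsilon J^{1/4}$ in place of $\varepsilon$. Together with Lemma 1, it gives an absolute constant $C_1$ such that
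$$|J\,\partial_JA|\le C_1\varepsilon J^{1/4}\,(1+s\,\partial_sA). \tag{12}$$

As $J\to0$, the log-likelihood ratios converge in law, under each $\theta$, to those of $\mathcal G_{s(1+\varepsilon/3)}[g]$. This is the central limit theorem, with $\int v^2d\nu=1+\varepsilon/3$. The quantity $F(M)$ is a bounded continuous function of these finitely many ratios. Thus $A$ extends continuously to $J=0$, where it equals $EF(M)$ for that Gaussian experiment.

Put $\eta=4C_1\varepsilon$. Along the curve $s=\exp\{\eta(1-J^{1/4})\}$, inequality (12) gives $dA/dJ\le C_1\varepsilon J^{-3/4}$. Along the curve $s=\exp\{\eta J^{1/4}\}$, it gives $dA/dJ\ge-C_1\varepsilon J^{-3/4}$. Integration yields
$$A(1,1)\le A(0,e^\eta)+\eta,\qquad A(0,1)\le A(1,e^\eta)+\eta . \tag{13}$$

At $J=1$ the marked experiment contains $\mathcal P_s[g]$, as its points with $v=1$. Conversely, it can be generated from $\mathcal P_{(1+\varepsilon)s}[g]$. To do this, split off a copy of $\mathcal P_{\varepsilon s}[g]$, give its points uniform marks $v$, and retain each point with probability $v$. Then add an independent Poisson process with intensity $\varepsilon s(1-v)\,\mu(dx)\,dv$.

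The theorem now follows from (13) and (3). □

## 3 Reduced Equivalence of the Density and White Noise Experiments

We separate the averages of $f$ over short cells from its variation within the cells. The variation is small enough for Theorem 2. The averages are handled by the following scalar lemma. Its proof corrects an exact signed kernel, a device also used for other models in [14].

**Lemma 4.** *For every $0<\varepsilon<1$ there is $c>0$ such that the following holds for all large $s$.*

*(a) One Markov kernel maps $\mathrm{Poisson}(z)$ to within $e^{-cs}$ of $\mathcal N(z,s)$ in total variation, for all $0<z\le(1-\varepsilon)s$.*

*(b) One Markov kernel maps $\mathcal N(z,s)$ to within $e^{-cs}$ of $\mathrm{Poisson}(z)$, for all $z\ge(1+\varepsilon)s$.*

*Proof.* Let $p_z(j)$ be the Poisson probabilities and $q_z(x)$ the density of $\mathcal N(z,s)$. Let $He_j$ be the Hermite polynomials, with generating function $e^{ty-t^2/2}$. Put
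$$\Gamma(j,x)=p_s(j)\,q_0(x)\,s^{-j/2}He_j\big((x+s)/\sqrt s\big).$$
We use the generating function and the identity $E\,He_j(y+\xi)=y^j$ for standard normal $\xi$. They show that $\Gamma(j,x)/p_s(j)$ and $\Gamma(j,x)/q_s(x)$ are signed kernels of total mass one. They also show that the first kernel maps $p_z$ exactly to $q_z$, and the second maps $q_z$ exactly to $p_z$.

Replace each kernel by its normalized positive part. The resulting error is at most the expected mass of the negative part, which we now bound.

The zeros of $He_j$ are at most $2\sqrt j$. Cramér's inequality [1, 22.14.17] states that $|He_j(y)|\le1.09\sqrt{j!}\,e^{y^2/4}$. For $s\ge1$ these facts give
$$\Gamma\ge0\ \text{ if }\ x+s\ge2\sqrt{js},\qquad |\Gamma(j,x)|\le\sqrt{p_s(j)q_s(x)} . \tag{14}$$
Let
$$H(\rho)=\rho^2\log\rho-\tfrac32\rho^2+2\rho-\tfrac12 .$$
Then $H(1)=0$ and $H'(\rho)=2(\rho\log\rho-\rho+1)>0$ for $\rho\ne1$.

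(a) Suppose $j=\rho^2s\le(1-\varepsilon/4)s$. By (14) and Stirling's formula, the negative mass is at most
$$p_s(j)^{-1/2}\int_{x<(2\rho-1)s}\sqrt{q_s(x)}\,dx\le s^{O(1)}e^{sH(\rho)},$$
which is exponentially small. For larger $j$ we have $p_z(j)/p_s(j)\le e^{-\varepsilon^2s/8}$. Since $\sum_j\int|\Gamma|\,dx=O(\sqrt s)$, these $j$ also make an exponentially small contribution.

(b) Suppose $x=(2\rho-1)s\ge(1+\varepsilon/4)s$. The negative mass is at most
$$q_s(x)^{-1/2}\sum_{j>\rho^2s}\sqrt{p_s(j)}\le s^{O(1)}e^{-sH(\rho)} .$$
For smaller $x$ we have $q_z(x)/q_s(x)\le e^{-\varepsilon^2s/4}$, and we conclude as in (a). □

Assume now that $\log k_n=o(\kappa_n)$. For sequences of experiments, write $\mathcal A\succeq\mathcal B$ if $d_{k_n}(\mathcal A,\mathcal B)\to0$. Divide $[0,1]$ into $m$ equal cells $I$, where $m\to\infty$ is chosen so that
$$\frac{n}{m\log n}\to\infty,\qquad m^{-2\beta}\log k_n\,\log n\to0 . \tag{15}$$
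The assumption on $k_n$ is exactly what makes this choice possible.

Divide each cell into $\lceil n^{1/\beta}\rceil$ equal subcells. Replacing $f$ by its subcell averages changes it by $O(1/n)$ in the uniform norm. This changes all the experiments considered by $o(1)$ in total variation. We may therefore treat $f$ as constant on subcells, and we take the set of subcells as $\mathcal X$.

Let $f_0=f_{0,n}$ be any sequence of functions that are constant on cells and take values in $[b,B]$. Let $\eta_n\to0$, and restrict the parameter to
$$\Sigma(f_0)=\{f\in\Sigma:\ \|f/f_0-1\|_\infty\le\eta_n\}.$$
Put $\mu(dx)=nf_0\,dx$ and $\Lambda_I=\mu(I)$. Let $\bar f$ be the function of cell averages of $f$, and define
$$\gamma=\frac{\bar f}{f_0}-1,\qquad g=\frac{f-\bar f}{f_0},\qquad h=\frac{f-\bar f}{\bar f}=\frac g{1+\gamma}.$$
The function $\gamma$ is constant on cells and $|\gamma|\le\eta_n$. The functions $g$ and $h$ have mean zero on every cell and are bounded by $\delta=Lm^{-\beta}/b$.

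In this notation, $\mathcal P_t[\gamma+g]$ is the Poisson process with intensity $tnf$. The experiment $\mathcal G_t[\gamma+g]$ is white noise with drift $f$ and variance $f_0/(tn)$. By (15), an event of probability $e^{-c\Lambda_I}$ in each cell can be neglected in all cells simultaneously.

**Proposition 1.** *For fixed $t'>t>0$, on $\Sigma(f_0)$,*
$$\mathcal P_{t'}[\gamma+g]\succeq\mathcal G_t[\gamma+g],\qquad \mathcal G_{t'}[\gamma+g]\succeq\mathcal P_t[\gamma+g].$$

*Proof.* Write $\mathcal A_t\approx\mathcal B_t$ if $\mathcal A_{t'}\succeq\mathcal B_t$ and $\mathcal B_{t'}\succeq\mathcal A_t$ for all fixed $t'>t>0$. This relation is transitive. By orthogonality, $\mathcal G_t[\gamma+g]$ is exactly equivalent to $\mathcal G_t[\gamma]\otimes\mathcal G_t[g]$.

Given its cell counts, the Poisson process consists in each cell of independent points with density proportional to $1+h$. The experiment $\mathcal P_t[h]$ consists of a $\mathrm{Poisson}(t\Lambda_I)$ number of such points. When $t'>t$, either experiment at level $t'$ has enough points to supply the other at level $t$, except with probability $e^{-c\Lambda_I}$. The counts themselves can be thinned. Hence
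$$\mathcal P_t[\gamma+g]\approx\mathcal P_t[\gamma]\otimes\mathcal P_t[h].$$

Apply Lemma 4 to the cell counts, with $s=t'^2\Lambda_I/t$ in (a) and $s=t^2\Lambda_I/t'$ in (b). Apply Theorem 2, using (15) and $\log N=O(\log n)$. We obtain
$$\mathcal P_t[\gamma]\approx\mathcal G_t[\gamma],\qquad \mathcal P_t[g]\approx\mathcal G_t[g],\qquad \mathcal P_t[h]\approx\mathcal G_t[h]. \tag{16}$$
It remains to prove that
$$\mathcal G_t[\gamma]\otimes\mathcal G_t[h]\approx\mathcal G_t[\gamma]\otimes\mathcal G_t[g]. \tag{17}$$

Let $w$ be one of $g,h$, and let $w'$ be the other. Then $w'-w=\chi(\gamma)w$, where $\chi(\gamma)$ is either $\gamma$ or $-\gamma/(1+\gamma)$. We shall show that for every fixed $\varepsilon>0$,
$$\mathcal P_\varepsilon[\gamma]\otimes\mathcal P_\varepsilon[w]\succeq\mathcal G_{1/\varepsilon}[w'-w]. \tag{18}$$
This implies (17). Indeed, by (16) the left side of (18) can be obtained from $\mathcal G_{2\varepsilon}[\gamma]\otimes\mathcal G_{2\varepsilon}[w]$. Adding the observations of $\mathcal G_t[w]$ and $\mathcal G_{1/\varepsilon}[w'-w]$ gives $\mathcal G_{t/(1+\varepsilon t)}[w']$, and $\varepsilon$ is arbitrary.

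To prove (18), put $K=4/\varepsilon$. In cell $I$, splitting the count of $\mathcal P_\varepsilon[\gamma]$ gives $\lfloor\varepsilon\Lambda_I\rfloor$ independent $\mathrm{Poisson}(1+\gamma)$ variables. Their indicators of zero are coins with success probability $p=e^{-1-\gamma}$.

We use the following theorem of Nacu and Peres [16]. Let $\phi$ be real analytic on a closed subinterval of $(0,1)$, with values in $(0,1)$. Then a coin with probability $\phi(p)$ can be simulated exactly from coins with unknown probability $p$ in that interval, and the number of coins used has an exponential tail. By a change of measure, the tail bound at $p=e^{-1}$ extends uniformly to a neighborhood of $e^{-1}$.

Thus, for large $n$, we can generate independent signs $\sigma=\pm1$ with mean $K\chi(\gamma)$. Let the integer $R=R(\varepsilon)$ be at least twice the mean number of coins per sign, uniformly in that neighborhood.

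In cell $I$, form a $\mathrm{Poisson}(\varepsilon\Lambda_I/2R)$ number of groups $(\sigma,x_1,\dots,x_R)$. Each group uses a new sign and $R$ new points of $\mathcal P_\varepsilon[w]$. The supply of coins and points suffices except with probability $e^{-c\Lambda_I}$. Independently for each group, with probability $1/2$, reverse its sign and replace all its points by uniform points of $I$. Relative to the uniform law, a group now has density $1+G$, where
$$G(\sigma,x_1,\dots,x_R)=\tfrac12\big(1+\sigma K\chi(\gamma)\big)\Big(\prod_{i=1}^R(1+w(x_i))-1\Big).$$

The groups form a Poisson experiment with signal $|G|\le R\delta$, on a set of size $n^{O(1)}$. By Theorem 2 and (15), we may pass to the Gaussian experiment with signal $G$ and total weight $\varepsilon\Lambda_I/4R$ in cell $I$.

For $i=1,\dots,R$, project its observation onto the functions $\sigma a(x_i)$, where $a$ has mean zero on $I$. These $R$ subspaces are orthogonal. Since $w$ has mean zero, the projected signal is $\tfrac12K\chi(\gamma)\,\sigma w(x_i)$. The $R$ projections together are therefore equivalent to $\mathcal G_t[\chi(\gamma)w]$, with $t=K^2\varepsilon/16=1/\varepsilon$. This proves (18). □

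*Proof of Theorem 1(i).* By a diagonal argument, it suffices to prove (2) with $n'=\lceil(1+\varepsilon)n\rceil$, for each fixed $\varepsilon>0$.

Let $f_0$ be the function of cell averages of the preliminary estimator $\tilde f$. For a suitable $\eta_n\to0$, the event
$$f\in\Sigma(f_0),\qquad \|\tilde f/f_0-1\|_\infty\le\eta_n$$
has probability tending to one, uniformly over $\Sigma$. Hence, for any prior, the posterior mass of the complement of $\Sigma(f_0)$ given the preliminary sample has expectation $o(1)$. Proposition 1 holds for every sequence $f_0$, so it holds uniformly in $f_0$. We can therefore apply it conditionally on the preliminary sample.

In $\mathcal E_{n'}$, set aside a preliminary sample. Except with probability $o(1)$, the remaining observations suffice to generate $\mathcal P_{1+\varepsilon/2}[\gamma+g]$. Proposition 1 leads to $\mathcal G_{1+\varepsilon/4}[\gamma+g]$. Adding independent noise raises its variance to $\tilde f/n$ and gives (1).

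Conversely, adding noise in $\mathcal W_{n'}$ gives $\mathcal G_{1+\varepsilon/2}[\gamma+g]$. Proposition 1 leads to $\mathcal P_{1+\varepsilon/4}[\gamma+g]$. This process contains at least $n$ points with probability tending to one, and $n$ of them chosen at random form $\mathcal E_n$. □

## 4 The Case of Many Actions

We construct a selection problem on cells that contain about $\log n$ observations each. Among polynomially many such cells, the best ones are determined by large deviations, and these differ in the two models.

*Proof of Theorem 1(ii).* We work along a subsequence on which $\kappa_n^{-1}\log k_n$ is bounded away from zero.

*The decision problem.* Take a continuously differentiable function $\phi$ supported in $[0,1]$, with
$$\int\phi=0,\qquad\int\phi^2=1,\qquad\int\phi^3<0 .$$
For a constant $a>0$ to be chosen, put
$$m=\Big\lfloor\frac n{a\log n}\Big\rfloor,\qquad r=\frac nm,\qquad\delta=c_1m^{-\beta},\qquad\phi_j(x)=\phi(mx-j+1).$$
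Under the prior,
$$f=1+\delta\sum_{j=1}^m\theta_j\phi_j , \tag{19}$$
where the $\theta_j$ are independent uniform signs. If $c_1=c_1(L,\phi)$ is small, then $f\in\Sigma$ for large $n$.

Let $l$ be odd, with $l\sim(c_2/\delta r)^2$. An action is a set $A\subset\{1,\dots,m\}$ of size $l$, and its gain is $1\{\sum_{j\in A}\theta_j>0\}$. The logarithm of the number of actions is at most
$$l\log n\sim(c_2/c_1)^2a^{-2-2\beta}\kappa_n .$$
For any $a$, this is less than $\log k_n$ if $c_2>0$ is small enough. Note also that
$$m/l=e^{r(\zeta+o(1))},\qquad \zeta=(1-2\beta)/a>0 . \tag{20}$$

*The Bayes gain.* For $s,t\ge0$, not both zero, let $\mathcal H(s,t)$ consist of a Poisson process with intensity $snf$ and an independent observation
$$dY=f\,dx+(tn)^{-1/2}dW .$$
A component is omitted when its coefficient is zero. Put
$$K(z)=s\int_0^1(e^{z\phi}-1)\,dx+\frac{tz^2}2,\qquad x(s,t)=\inf_{z>0}\frac{K(z)+\zeta}{z}.$$
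The function $x(s,t)$ is continuous, since the infimum is attained, locally uniformly, in a compact subset of $(0,\infty)$. We claim that
$$V(\mathcal H(s,t))\to\Phi\big(c_2\,x(s,t)\big), \tag{21}$$
where $\Phi$ is the standard normal distribution function.

Let $S_j$ be the sum of $\phi_j$ over the Poisson points, plus $tn\int\phi_j\,dY$. Under the prior the $S_j$ are independent and identically distributed, and
$$r^{-1}\log Ee^{zS_j}\to K(z)\quad\text{for every real }z .$$
By the Gärtner–Ellis theorem [8, Theorem 2.3.6], for $x>0$,
$$P(S_j>xr)=e^{-r(I(x)+o(1))},\qquad I(x)=\sup_z\,(zx-K(z)).$$

If $0<x<x(s,t)$, then $I(x)<\zeta$. By (20), more than $l$ of the $S_j$ exceed $xr$, with probability tending to one. If $x>x(s,t)$, choose $z>0$ with $zx-K(z)>\zeta$. Then
$$E\sum_j(S_j-xr)_+\le mz^{-1}Ee^{z(S_1-xr)}=o(l).$$
Consequently the average of the $l$ largest values of $S_j/r$ converges in probability to $x(s,t)$.

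The signs remain independent under the posterior. The posterior mean of $\theta_j$ is
$$\tanh\Big(\sum_{X}\operatorname{artanh}\big(\delta\phi_j(X)\big)+\delta tn\int\phi_j\,dY\Big),$$
where $X$ runs over the Poisson points. With probability tending to one, all cell counts and all $|S_j|$ are at most $\log^2n$. The posterior means are then $\delta S_j+O(\delta^3\log^6n)$, uniformly in $j$.

By monotonicity, the Bayes action selects the $l$ largest posterior means. Their sum divided by $\sqrt l$ converges in probability to $c_2x(s,t)$, and the posterior variances tend to one uniformly. The Berry–Esseen theorem gives (21).

*Comparison of the two models.* Suppose $n'/n\to T>0$, and fix a small $\varepsilon>0$. Up to $o(1)$, the gain $V(\mathcal E_{n'})$ lies between the gains of $\mathcal H(T-\varepsilon,0)$ and $\mathcal H(T+\varepsilon,0)$.

Under (19), $\tilde f\to1$ uniformly, in probability. The preliminary sample can be taken from a Poisson process with intensity $\varepsilon nf$. Hence, up to $o(1)$, the gain $V(\mathcal W_{n'})$ lies between the gains of $\mathcal H(0,T-\varepsilon)$ and $\mathcal H(\varepsilon,T+\varepsilon)$. Letting $\varepsilon\to0$ in (21), we obtain
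$$V(\mathcal E_{n'})\to\Phi\big(c_2x(T,0)\big),\qquad V(\mathcal W_{n'})\to\Phi\big(c_2\sqrt{2T\zeta}\big). \tag{22}$$

First take $a$ large, so that $\zeta$ is small. Substituting $z=\sqrt{2\zeta}$ gives
$$x(1,0)\le\sqrt{2\zeta}+\frac\zeta3\int\phi^3+O(\zeta^{3/2})<\sqrt{2\zeta}.$$
By (22), $d_{k_n}(\mathcal E_{n'},\mathcal W_n)$ does not tend to zero when $n'\sim n$.

Next let $n'\asymp n$, and pass to a further subsequence with $n'/n\to T$. For $(s,t)=(1,0)$, the ratio $K(z)/z$ is increasing and grows exponentially. Splitting the infimum at $z=\zeta^{1/4}$ shows that $x(1,0)\ge\zeta^{3/4}$ for large $\zeta$. Taking $a$ small therefore gives $x(1,0)>\sqrt{2T\zeta}$. By (22), $d_{k_n}(\mathcal W_{n'},\mathcal E_n)$ does not tend to zero. □

**Remark.** For $\beta<1/4$, Theorem 1(i) would be false with the model $dY=2\sqrt f\,dx+n^{-1/2}dW$ in place of $\mathcal W_n$, already for $k=2$. To see this, test $f=1$ against the prior (19) with
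$$m=\lfloor n^\rho\rfloor,\qquad \delta=c_1m^{-\beta},\qquad \frac2{4\beta+1}<\rho<\frac1{4\beta}.$$
For $O(n)$ independent observations, the $\chi^2$ divergence is at most $\exp(Cn^2\delta^4/m)-1$, which tends to zero. However, $\int\sqrt f=1-\delta^2/8+O(\delta^3)$ and $n\delta^4\to\infty$. In the square root model the single statistic $Y(1)$ therefore gives a consistent test.
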